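\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip,enumitem,hyperref}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Minimax rates for the speed of a stochastic wave equation\\ observed along a line in dimension three and higher}
\author{Claude}
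\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A linear stochastic wave equation on $\R^d$, $d\ge3$, is driven by Riesz noise with known intensity and known exponent $\beta\in(0,2)$. It is observed at $m$ equidistant times in a fixed interval and at $n$ equidistant points of a fixed line segment. We determine the order of the minimax risk for the wave speed over a compact interval, with no restriction on the relative size of $m$ and $n$, and show that the maximum likelihood estimator attains it. For $m\asymp n$, the rate $(mn)^{-1/2}$ is optimal if and only if $d+\beta>7$. Otherwise the optimal rate is faster, and in dimension three it is $(mn)^{-3/4}$. The estimator is asymptotically normal and efficient if $d\ge4$, or if $d=3$ and $m\vee n=o((m\wedge n)^2)$.

\smallskip
\noindent\textit{Keywords:} Stochastic wave equation, Discrete observations, Minimax rate, Local asymptotic normality, Aliasing
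\end{abstract}

\section{Introduction}
We ask how accurately the wave speed $\vartheta$ in
\begin{equation}\label{eq:spde}
\begin{cases}
\partial_{tt}^2u(t,x)=\vartheta\Delta u(t,x)+\dot W_\beta(t,x),\quad t\ge0,\ x\in\R^d,\\
u(0,\cdot)=\partial_tu(0,\cdot)=0,\\
\E[\dot W_\beta(t,x)\dot W_\beta(s,y)]=\delta_0(t-s)|x-y|^{-\beta},
\end{cases}
\end{equation}
can be recovered from the $N=mn$ values
\begin{equation}\label{eq:data}
X=\big(u(i/m,\,k\rho/n)\big)_{1\le i\le m,\ 1\le k\le n}.
\end{equation}
Throughout, $d\ge3$, $\rho$ is a unit vector, $\beta\in(0,2)$ is known, and $\vartheta$ lies in a compact interval $\Theta\subset(0,\infty)$ with non-empty interior.

This design, a row of sensors in a higher-dimensional medium, was studied by Tiepner, Trabs and Ziebell \cite{TTZ}. Their estimators are built from second-order space-time variations and are asymptotically normal with rate $N^{-1/2}$ on sufficiently unbalanced grids. On the fixed window \eqref{eq:data} their conditions amount to $n^{5/3}=o(m)$. They prove optimality for a single sensor only. Since $N^{-1/2}$ is the usual parametric rate, one might expect it to be optimal in general. We show that it is not, and find the rate that is.

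For the one-dimensional heat equation on a grid, Hildebrandt and Trabs \cite{HT} proved upper and lower bounds. There the joint estimation of diffusivity and volatility is in general slower than $N^{-1/2}$. Lower bounds under local or noisy measurements are given in \cite{ATW,PR}. For hyperbolic equations, fast rates are known when Fourier modes \cite{LL} or local averages \cite{Z,TZ} are observed continuously in time. Discretely observed wave equations in one space dimension are treated in \cite{Ma,AGT,LW}. The estimation of a wave speed from correlations of ambient noise goes back to Aki \cite{Aki}; see \cite{FG} for recent work. To our knowledge, the minimax rate for \eqref{eq:data} with a growing number of sensors was not known for any $d\ge3$.

Put $\mu=m\wedge n$, $M=m\vee n$ and $\gamma=(d-3)/2$, and define $r=r_{m,n}$ by
\begin{alignat}{2}
r^{-1}&=\sqrt N+\mu^2\log\big(1+\sqrt M/\mu\big),&\qquad&d=3,\label{eq:rate3}\\
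r^{-2}&=N+\int_1^\mu\frac{R}{w(R)}\dd R,&&d\ge4,\label{eq:rate4}
\end{alignat}
where
\begin{equation}\label{eq:w}
w(R)=\big(\ell(R)+\phi R^{4-\beta}\big)^{1/\gamma},\qquad \phi=\frac{m^{\beta-3}}{\mu},\qquad
\ell(R)=\begin{cases}R^{-1/2},&d=4,\\ R^{-1}\log(2R),&d=5,\\ R^{-1},&d\ge6.\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:minimax}, states that
\[
\inf_{\tilde\vartheta}\sup_{\vartheta\in\Theta}\E_\vartheta\big[(\tilde\vartheta-\vartheta)^2\big]\asymp r_{m,n}^2
\]
uniformly over all $m,n\ge1$ with $mn$ large, and that the maximum likelihood estimator (MLE) attains this order. For balanced grids, $m\asymp n$, the result reads
\begin{equation}\label{eq:table}
r^{-2}\asymp\begin{cases}
N^{3/2},&d=3,\\
N^{1+(3-\beta)/(9-2\beta)},&d=4,\\
N\,(\sqrt N/\log N)^{(2-\beta)/(5-\beta)},&d=5,\\
N^{1+(1-\beta)/(15-3\beta)},&d=6,\ \beta<1,\\
N\log N,&d=6,\ \beta=1,\\
N,&d+\beta>7.
\end{cases}
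\end{equation}
Thus $7-\beta$ is a critical dimension, although the regularity of $u$ does not depend on $d$. Theorem~\ref{thm:lan} adds that the MLE is asymptotically normal and efficient if $d\ge4$, or if $d=3$ and $M=o(\mu^2)$.

The following heuristic explains the rates. On the line, $u$ resembles a stationary field with spectral density $|\tau|^{\beta-4}(1-\vartheta\xi^2/\tau^2)_+^\gamma$ at spatial frequency $\xi$ and temporal frequency $\tau$. Variations measure the level of this density, which carries information of order $N$. The position of its edge $|\tau|=\sqrt\vartheta|\xi|$ is a second source of information. The edge is blurred by the random forcing and by aliasing. These give the two terms in $w(R)$, which is the relative width of the blurred edge at frequency $R$.

The proofs adapt several classical ideas: Whittle's approximation \cite{Wh}, data tapers \cite{DK}, bounds on Christoffel functions \cite{Ne}, and the likelihood ratio method of Ibragimov and Has'minskii \cite{IH}. For time series it is known that a jump of the spectral density leads to non-regular rates \cite{Ta}. Our field is not stationary, and its spectrum varies by powers of $N$ near the edge. The main technical step is a non-asymptotic comparison that remains sharp in this situation.

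Section~\ref{sec:model} represents the covariance as a mixture of oscillators, and Section~\ref{sec:compare} compares it with stationary covariances. Section~\ref{sec:distance} computes the statistical distance between two wave speeds. The main theorems are in Section~\ref{sec:main}. All proofs are collected in Section~\ref{sec:proofs}.

\paragraph*{Notation}
Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $\beta$ and $\Theta$. The letters $\kappa$ and $\epsilon$ denote small positive constants, and $C$, $N_0$, $\mu_0$ denote large ones. We write $\jb x=(1+|x|^2)^{1/2}$ and $x_+^a=x^a\one_{x>0}$, also for $a\le0$. A Hermitian matrix $S$ is identified with its form $S[v]=v^*Sv$, and inequalities between matrices refer to these forms. For positive definite $S$ we set
\[
\|P\|_S=\|S^{-1/2}PS^{-1/2}\|_{\mathrm{HS}},
\]
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

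\section{The SPDE model}\label{sec:model}
Let $u$ be the random field solution of \eqref{eq:spde} in the sense of Dalang \cite{Da}. We mostly use the equivalent parameter $c=\sqrt\vartheta\in[c_0,c_1]$ and write $X\sim N(0,\Sigma_c)$. Any other fixed window reduces to \eqref{eq:data}, because $u(T_0t,L_0x)$ is a known multiple of a solution with parameter $\vartheta T_0^2/L_0^2$.

For $\nu>0$ and a finitely supported complex measure $\sigma$ on $(0,\infty)$, let
\[
\mathcal G_\nu\sigma(t)=\int_{t'>t}\frac{\sin(\nu(t'-t))}{\nu}\,\sigma(\mathrm dt'),\qquad q_\nu[\sigma]=\int_0^\infty|\mathcal G_\nu\sigma(t)|^2\dd t.
\]
The function $\psi=\mathcal G_\nu\sigma$ is the solution of $\psi''+\nu^2\psi=\sigma$ that vanishes for large $t$. Define non-negative forms on $\mathbb C^N$ by
\[
\Gamma(\xi,\nu)[v]=q_\nu\Big[\sum_{i,k}v_{ik}e^{\ii\xi k/n}\delta_{i/m}\Big],\qquad
G(g)=\int_0^\infty\!\!\int_\R\nu^{\beta-2}g(\xi,\nu)\,\Gamma(\xi,\nu)\dd\xi\dd\nu,
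\]
where $g\ge0$ is a weight for which the integral converges. The weights of interest are
\[
g_{c,a}(\xi,\nu)=(1-c^2\xi^2/\nu^2)_+^a,\qquad a>-1.
\]

\begin{proposition}\label{prop:cov}
There is a constant $C_{d,\beta}>0$ such that $\Sigma_c=C_{d,\beta}\,c^{1-\beta}G_c$ with $G_c=G(g_{c,\gamma})$. The map $c\mapsto G_c$ is continuously differentiable, and $G_{c'}\le G_c$ for $c'\ge c$.
\end{proposition}

The monotonicity comes from $\gamma\ge0$, that is, from $d\ge3$. It makes $G_c-G_{c'}$ a mixture of the forms $\Gamma(\xi,\nu)$ with a non-negative weight. Estimates of $\Gamma$ that lose constant factors therefore remain sharp for this difference.

\section{Comparison with stationary fields}\label{sec:compare}
On a dyadic time interval, $q_\nu$ is comparable to the covariance form of a stationary damped oscillator. This leads to the spectral densities
\[
F(g)(\xi,\tau)=\int_0^\infty\frac{\nu^{\beta-2}g(\xi,\nu)}{\jb{\tau-\nu}^2\jb{\tau+\nu}^2}\dd\nu,\qquad F_c=F(g_{c,\gamma}),\qquad f_c(\xi,\tau)=F_c(|\xi|\vee1,\tau).
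\]
For real $m>1/2$ and $n>0$, let $H^\circ$ be the periodisation of a function $H\ge0$ on $\R^2$ over the lattice $2\pi n\Z\times2\pi m\Z$. Let $\mathbb T$ be the corresponding torus with Lebesgue measure, and put
\[
J_{m,n}(H)=\int_{\mathbb T}\big(H^\circ/f_c^\circ\big)^2 .
\]

\begin{proposition}\label{prop:whittle}
The matrix $G_c$ is positive definite, and the following holds for every weight $g\ge0$.
\begin{enumerate}
\item Let $T$ range over the numbers $2^{-j}\in(1/(2m),1]$ and put $g^T(\xi,\nu)=g(\xi/T,\nu/T)$. If $F(g^T)\le\eta F_c+H_T$ with $\eta\ge0$ and $H_T\ge0$, then
\[
\|G(g)\|_{G_c}^2\lesssim\eta^2N+\sum_TT^{-1}J_{mT,nT}(H_T).
\]
\item Let $\mu\ge\mu_0$, and let $H\ge0$ be bounded with compact support. If $H(z)\le F(g)(z')$ whenever $|z-z'|\le1$, then
\[
\|G(g)\|_{G_c}^2\gtrsim J_{m,n}(H)\ge\int_{\R^2}(H/f_c^\circ)^2.
\]
\end{enumerate}
\end{proposition}

In our applications the sum over $T$ is geometric, and the two bounds match up to the term $\eta^2N$.

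\section{Separation of wave speeds}\label{sec:distance}
From now on $N\ge N_0$. For $c_0\le c<c+h\le c_1$ we measure the distance between the two Gaussian laws by
\[
D(c,h)=\|\Sigma_c-\Sigma_{c+h}\|_{\Sigma_c}.
\]
The first result shows that the factor $c^{1-\beta}$ cannot cancel the decrease of $G_c$. Its proof uses the second-order increments of \cite{TTZ}.

\begin{lemma}\label{lem:level}
We have $D(c,h)\asymp h\sqrt N+\|G_c-G_{c+h}\|_{G_c}$, and the right-hand side is increasing in $h$.
\end{lemma}

The second summand is evaluated with Proposition~\ref{prop:whittle}. In dimension three the weight $g_{c,\gamma}$ has a jump, and $D^2$ is quadratic in $h$ only on part of the range.

\begin{proposition}\label{prop:three}
If $d=3$ and $h\le\epsilon/\mu$, then $D(c,h)^2\asymp\cK(h):=Nh^2+\mu^2h\log(1+Mh)$.
\end{proposition}

\begin{proposition}\label{prop:four}
If $d\ge4$ and $h\le\epsilon r^{2/3}$, then $D(c,h)\asymp h/r$.
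\end{proposition}

\begin{corollary}\label{cor:growth}
For all $d\ge3$, $D(c,h)^2\lesssim h/r$ if $h\le r$, and $D(c,h)^2\gtrsim(h/r)^{1/3}$ if $h\ge r$.
\end{corollary}

\section{Minimax rates and efficiency}\label{sec:main}
Let $\hat\vartheta$ be any measurable maximiser of the Gaussian likelihood of $X$ over $\Theta$.

\begin{theorem}\label{thm:minimax}
Let $d\ge3$ and $\beta\in(0,2)$, and let $r$ be given by \eqref{eq:rate3} or \eqref{eq:rate4}. The following holds for all $m,n\ge1$ with $mn\ge N_0$.
\begin{enumerate}
\item For all $x>0$, $\ \sup_{\vartheta\in\Theta}\PP_\vartheta(|\hat\vartheta-\vartheta|\ge xr)\le C\exp(-\kappa x^{1/3})$.
\item For every estimator $\tilde\vartheta$ and every interval $U\subset\Theta$ of length at least $r$, $\ \sup_{\vartheta\in U}\E_\vartheta[(\tilde\vartheta-\vartheta)^2]\ge\kappa r^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:phases}
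\begin{enumerate}
\item[]
\item For $m\asymp n$ the minimax rate is given by \eqref{eq:table}. It is $N^{-1/2}$ if and only if $d+\beta>7$.
\item The minimax rate is $N^{-1/2}$ uniformly over all grids if and only if $d+2\beta\ge9$.
\item For $d=3$, the minimax rate along a sequence of grids is $N^{-1/2}$ if and only if $M\gtrsim\mu^3\log^2(2\mu)$.
\end{enumerate}
\end{corollary}

In dimension three, the space-time estimator of \cite{TTZ} is therefore rate-optimal on a fixed window when $m\gtrsim n^3\log^2(2n)$. It is not rate-optimal when $n^{5/3}\ll m\ll n^3\log^2n$.

Let $I(\vartheta)=\frac12\|\partial_\vartheta\Sigma\|_\Sigma^2$ be the Fisher information of $X$.

\begin{theorem}\label{thm:lan}
Let $N\to\infty$, and assume that $d\ge4$, or that $d=3$ and $M=o(\mu^2)$. Then $I(\vartheta)\asymp r^{-2}$ on $\Theta$. For every sequence $\vartheta=\vartheta_N$ in a compact subset of the interior of $\Theta$ there are $\zeta_N\xrightarrow{d}N(0,1)$ such that, under $\PP_\vartheta$,
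\[
\log\frac{\mathrm d\PP_{\vartheta+x/\sqrt{I(\vartheta)}}}{\mathrm d\PP_\vartheta}=x\zeta_N-\frac{x^2}2+o_{\PP}(1)\quad(x\in\R),\qquad
\sqrt{I(\vartheta)}\,(\hat\vartheta-\vartheta)\xrightarrow{d}N(0,1).
\]
All moments converge in the second statement. For fixed interior $\vartheta$ and fixed $B>0$,
\begin{equation}\label{eq:lam}
\sup_{|\vartheta'-\vartheta|\le Br}I(\vartheta)\,\E_{\vartheta'}\big[(\hat\vartheta-\vartheta')^2\big]\to1.
\end{equation}
\end{theorem}

By the local asymptotic minimax theorem \cite[Chapter~II]{IH}, the lower limit of the left-hand side of \eqref{eq:lam} is at least one as $B\to\infty$, for every sequence of estimators. The MLE is thus efficient.

\begin{remark}
\begin{enumerate}
\item[]
\item A condition on the grid is needed for $d=3$. Letting $h\to0$ in Proposition~\ref{prop:three} gives $I(\vartheta)\asymp\mu^2M$ for every grid. If $\mu\to\infty$ and $M/\mu^2\to\infty$, then $r^2I(\vartheta)\to\infty$. The minimax risk then exceeds the Cram\'er--Rao bound by an unbounded factor.
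\item Our results do not cover $d\le2$, growing windows, or an unknown noise intensity or exponent. The Fisher information can be computed from Proposition~\ref{prop:cov}, but we determine only its order in closed form.
\end{enumerate}
\end{remark}

\section{Proofs and auxiliary results}\label{sec:proofs}
The lemmas in Section~\ref{sec:aux} do not depend on the other subsections. For $z=(\xi,\tau)$ we write
\[
R=|\xi|,\qquad s=|\tau|-c|\xi|,\qquad\cC=\{z:R\ge1,\ |s|\le cR/2\}.
\]
Thus $s$ is the signed distance from the edge, and $\cC$ is a conical neighbourhood of the edge. On $\cC$ the spectral densities are described by the profiles
\[
\Phi_a(s)=\int_0^{cR}(y/R)^a\jb{s-y}^{-2}\dd y.
\]
We denote by $z_M$ the coordinate of $z$ with period $2\pi M$, so $z_M=\tau$ if $m\ge n$ and $z_M=\xi$ otherwise. The constant $A\ge4$ is fixed in Lemma~\ref{lem:period}. We abbreviate $f=f_c$.

\subsection{Proofs for Section~\ref{sec:model}}
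\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The noise has spectral density proportional to $|\omega|^{\beta-d}$, and the wave kernel has Fourier transform $\sin(ct|\omega|)/(c|\omega|)$. It\^o's isometry \cite{Da} gives
\begin{equation}\label{eq:ito}
\Sigma_c=\mathrm{const}\int_{\R^d}|\omega|^{\beta-d}\,\Gamma(\rho\cdot\omega,c|\omega|)\dd\omega ,
\end{equation}
which is also \cite[Proposition~2.1]{TTZ}. Put $\xi=\rho\cdot\omega$ and $\nu=c|\omega|$, and use polar coordinates in $\rho^\perp$. Lebesgue measure becomes a constant times $(\nu^2/c^2-\xi^2)_+^\gamma\,\nu c^{-2}\dd\nu\dd\xi$. This yields the representation. Monotonicity holds because $g_{c,\gamma}$ decreases in $c$.

For fixed $m$ and $n$, $\Gamma$ is continuous and $O(\jb\nu^{-2})$. Since $0<\beta<2$, the function $\Pi(p)=\int_0^\infty\nu^{\beta-1}\Gamma(p\nu,\nu)\dd\nu$ is bounded and continuous, and $G_c=\int(1-c^2p^2)_+^\gamma\,\Pi(p)\dd p$. For $d=3$ this is the integral of $\Pi$ over $[-1/c,1/c]$. For $d\ge4$ the map $c\mapsto(1-c^2p^2)_+^\gamma$ is continuously differentiable in $L^1(\mathrm dp)$. Differentiability follows in both cases.
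\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}
For an array $v$ on finitely many points $p=(x,t)$, put $\hat v(z)=\sum_pv_pe^{\ii z\cdot p}$ and $\cT(H)[v]=\int_{\R^2}H|\hat v|^2$. If the points lie on a lattice with dual torus $\mathbb T$, then $\cT(H)[v]=\int_{\mathbb T}H^\circ|\hat v|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:whittle}]
\emph{Step 1 (Localisation in time).} Take $\chi$ from Lemma~\ref{lem:osc}. Let $E_Tv$ be the array with entry $e^t\chi(t)v_{ik}$ at the point $(x,t)=(k/(nT),i/(mT))$, for those $i\le m$ with $1/2<t<2$. If $\sigma'$ is the image of $\sigma$ under $t\mapsto t/T$, then $q_\nu[\sigma]=T^3q_{T\nu}[\sigma']$. Lemma~\ref{lem:osc}(i),(ii) and a change of variables give
\[
G(g)[v]\asymp\sum_TT^{3-\beta}\,\cT(F(g^T))[E_Tv],
\]
with constants independent of $g$. The map $v\mapsto(E_Tv)_T$ is injective, $g_{c,\gamma}^T=g_{c,\gamma}$, and $F_c>0$. Hence $G_c$ is positive definite. The dimensions of the blocks sum to at most $2N$, and $F_c\ge f$. Lemma~\ref{lem:norm}(i)--(iii) therefore yields
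\begin{equation}\label{eq:blocks}
\|G(g)\|_{G_c}^2\lesssim\eta^2N+\sum_T\|\cT(H_T)\|_{\cT(f)}^2,
\end{equation}
where the $T$-th summand refers to arrays on the $T$-th block.

\emph{Step 2 (Upper bound).} The $T$-th block lies in $[0,1/T]\times[1/2,2]$. Multiplying an array by a smooth cutoff that equals one on this rectangle gives $\hat v=\hat v*\varrho$, where
\[
|\varrho(\xi,\tau)|\lesssim_jT^{-1}\jb{\xi/T}^{-j}\jb\tau^{-j}\quad\text{for every }j.
\]
By the Cauchy--Schwarz inequality, $|\hat v|^2\lesssim|\hat v|^2*|\varrho|$. The inequality $f(z)\lesssim\jb{z-z'}^Cf(z')$ of Lemma~\ref{lem:symbol}(i) is inherited by $f^\circ$. The periodisation of $\jb{\xi/T}^{-2}\jb\tau^{-2}$ over $2\pi nT\Z\times2\pi mT\Z$ is bounded. Together these facts give
\begin{equation}\label{eq:christoffel}
f^\circ(z)|\hat v(z)|^2\lesssim T^{-1}\cT(f)[v].
\end{equation}
Choose a basis $(v_j)$ that is orthonormal for $\cT(f)$ and diagonalises $\cT(H_T)$, with eigenvalues $\lambda_j$. Each $f^\circ|\hat v_j|^2$ is a probability density on $\mathbb T$, so Jensen's inequality gives
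\[
\sum_j\lambda_j^2\le\int_{\mathbb T}(H_T^\circ/f^\circ)^2\,f^\circ\sum_j|\hat v_j|^2 .
\]
The sum $\sum_j|\hat v_j(z)|^2$ is the squared norm of the functional $v\mapsto\hat v(z)$. By \eqref{eq:christoffel}, the right-hand side is $\lesssim T^{-1}J_{mT,nT}(H_T)$. With \eqref{eq:blocks} this proves (i).

\emph{Step 3 (Late times).} Let $v$ be supported at times in $[1/2,1]$. Lemma~\ref{lem:osc}(i) gives the first relation in
\begin{equation}\label{eq:late}
G(g)[v]\asymp\cT(F(g))[e^tv],\qquad G_c[v]\asymp\cT(f)[e^tv].
\end{equation}
The second follows from $|\hat v|^2\lesssim|\hat v|^2*|\varrho|$ with $T=1$. Indeed, by Lemma~\ref{lem:symbol}(i) we have $f\le F_c$, and $F_c*\jb\cdot^{-j}\lesssim f$ for large $j$.

\emph{Step 4 (Lower bound).} By \eqref{eq:late} and Lemma~\ref{lem:norm}, it suffices to bound $\|\cT(F(g))\|_{\cT(f)}$ from below on these arrays. Fix a smooth function $\varphi\ge0$, not identically zero, with support in $(0,1)\times(1/2,1)$. Let $v_z$ be the array $N^{-1}\varphi(p)e^{-\ii z\cdot p}$, so that $\hat v_z(y)=\hat v_0(y-z)$.

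For $\mu\ge\mu_0$ and $|y|\le1/2$ we have $\operatorname{Re}\hat v_0(y)\ge\cos(1)N^{-1}\sum_p\varphi(p)\gtrsim1$. Hence $\cT(F(g))[v_z]\gtrsim H^\circ(z)$. By Poisson summation, $\hat v_0$ decays faster than any power of the distance from $0$ in $\mathbb T$, uniformly in $m$ and $n$. Lemma~\ref{lem:symbol}(i) then gives
\[
|v_z^*\cT(f)v_{z'}|^2\lesssim f^\circ(z)f^\circ(z')\jb{\operatorname{dist}_{\mathbb T}(z,z')}^{-4}.
\]
Put $B=\int_{\mathbb T}H^\circ(z)f^\circ(z)^{-2}\,v_zv_z^*\dd z$. The first bound shows that $\tr(B\,\cT(F(g)))\gtrsim J_{m,n}(H)$. The second bound and Schur's test show that $\tr(B\cT(f)B\cT(f))\lesssim J_{m,n}(H)$. Now apply Lemma~\ref{lem:norm}(iv). The last inequality in (ii) holds because $(H^\circ)^2\ge(H^2)^\circ$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:distance}}
\begin{proof}[Proof of Lemma~\ref{lem:level}]
Monotonicity in $h$ follows from Lemma~\ref{lem:norm}(ii). Proposition~\ref{prop:cov} and $\|G_c\|_{G_c}=\sqrt N$ give
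\[
D(c,h)+h\sqrt N\asymp\|G_c-G_{c+h}\|_{G_c}+h\sqrt N.
\]
It remains to prove $D(c,h)\gtrsim h\sqrt N$.

Let $(e_\iota)$ be the coefficient vectors of the second-order increments supported at times in $[1/2,1]$. We take them in time if $m\ge n$ and in space otherwise. Their number is of order $N$. For $v=\sum\alpha_\iota e_\iota$ we have $|\widehat{e^tv}|\lesssim(\jb{z_M}/M)^2|\widehat{e^t\alpha}|$. By Lemma~\ref{lem:period}(ii), $f^\circ(\jb{z_M}/M)^4\lesssim M^{\beta-3}/\mu$ for $|z_M|\le\pi M$. Thus \eqref{eq:late} and Parseval's identity give $\Sigma_c[v]\lesssim M^{\beta-2}\sum|\alpha_\iota|^2$. For $B=\sum e_\iota e_\iota^*$ this implies
\[
\tr(B\Sigma_cB\Sigma_c)\lesssim NM^{2\beta-4}.
\]
By Lemma~\ref{lem:norm}(iv), it now suffices to show that $-\partial_c\Sigma_c[e_\iota]\gtrsim M^{\beta-2}$ on $[c_0,c_1]$.

For a temporal increment, $\Gamma(\xi,\nu)[e_\iota]$ does not depend on $\xi$, so $\Sigma_c[e_\iota]$ is proportional to $c^{-\beta}$. Moreover $\Sigma_c[e_\iota]\gtrsim M^{\beta-2}$ by \eqref{eq:late}, Lemma~\ref{lem:period}(i) and Parseval's identity.

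For a spatial increment at time $t\in[1/2,1]$, \eqref{eq:ito} gives
\[
\Sigma_c[e_\iota]=\mathrm{const}\cdot n^{\beta-2}c^{-3}\int_0^{ct}\Upsilon(nx)\dd x,\qquad
\Upsilon(x)=\int_{\R^d}\sin^2(x|\omega|)\sin^4(\rho\cdot\omega/2)|\omega|^{\beta-d-2}\dd\omega .
\]
By the Riemann--Lebesgue lemma, the bounded function $\Upsilon$ has a limit $\Upsilon_\infty>0$ at infinity. The derivative in $c$ of $c^{-3}\int_0^{ct}\Upsilon(nx)\dd x$ therefore tends to $-2tc^{-3}\Upsilon_\infty$ as $n\to\infty$, uniformly in $c$ and $t$. Since $n=M\ge\sqrt{N_0}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Take $\epsilon\le\min(1,c_0/4)$. We have $G_c-G_{c+h}=G(g)$ with $g=\one\{cR<\nu\le(c+h)R\}=g^T$. By Lemma~\ref{lem:symbol}(iv), $F(g)\lesssim hF_c+H$, where
\[
H=\one_\cC\,R^{\beta-4}\int_0^{hR}\jb{s-y}^{-2}\dd y,
\]
and $F(g)\asymp H$ on $\cC$.

\emph{Step 1 (Upper bound).} We show that $J_{m,n}(H)\lesssim\cK(h)$ for all real $m>1/2$ and $n>0$ with $h\mu\le1$.

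For $R\le A\mu$ we have $H\lesssim R^{\beta-4}hR\jb s^{-2}$. On $\cC$ we also have $f\gtrsim R^{\beta-4}\jb s^{-1}$, by Lemmas~\ref{lem:symbol}(iii) and~\ref{lem:profile}(ii). By Lemma~\ref{lem:J}(i), this part of $H$ contributes $\lesssim h^2\mu^3\lesssim\cK(h)$.

Split the rest into pieces $H_Q$ on $\{Q\le R<2Q\}$, with $Q=2^j(A\mu\vee1)$ and $j\ge0$. The function $\Psi(s)=\int_0^{2hQ}\jb{s-y}^{-2}\dd y$ is unimodal, with $\|\Psi\|_1\lesssim hQ$ and $\|\Psi\|_2^2\lesssim hQ\min(1,hQ)$. Lemma~\ref{lem:J}(ii) gives
\[
J_{m,n}(H_Q)\lesssim(1+Q/M)^{2\beta-5}\big(\mu^2h\min(1,hQ)+\mu Qh^2\big).
\]
For $Q\le M$ the functions $H_Q^\circ$ have bounded overlap, because $|z_M|\asymp Q$ on the support of $H_Q$. Their contributions can thus be added, and the sum is $\lesssim\cK(h)$. For $Q>M$ we have $J_{m,n}(H_Q)^{1/2}\lesssim(Q/M)^{\beta-2}\cK(h)^{1/2}$, and we use the triangle inequality. This proves the claim.

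Replacing $(m,n)$ by $(mT,nT)$ gives $J_{mT,nT}(H)\lesssim T^2\cK(h)$. Proposition~\ref{prop:whittle}(i) and Lemma~\ref{lem:level} yield $D(c,h)^2\lesssim\cK(h)$.

If $g$ is restricted to $R>\Lambda M$ with $\Lambda\ge2A$, then only pieces with $Q\ge\Lambda MT/2$ occur in the $T$-th block. For later use we record the resulting bound
\begin{equation}\label{eq:tail3}
\|G(g\one_{R>\Lambda M})\|_{G_c}^2\lesssim Nh^2+\Lambda^{2\beta-4}\cK(h).
\end{equation}

\emph{Step 2 (Lower bound).} If $\mu<\mu_0$, then $\cK(h)\lesssim Nh^2$ and Lemma~\ref{lem:level} suffices. Otherwise Proposition~\ref{prop:whittle}(ii) applies to a small multiple of
\[
R^{\beta-4}\min(1,hR)\,\one\{\mu/A^2\le R\le M/A,\ 0\le s\le1+hR\}.
\]
On this set $f^\circ\lesssim R^{\beta-3}/\mu$ by Lemma~\ref{lem:period}(ii). Hence
\[
\|G(g)\|_{G_c}^2\gtrsim\mu^2h\int_{\mu/A^2}^{M/A}\frac{h\dd R}{1+hR}\ge\mu^2h\Big(\frac{\log(1+Mh)}A-\frac{\min(1,Mh)}{A^2}\Big)\gtrsim\mu^2h\log(1+Mh).
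\]
The second inequality uses the concavity of the logarithm and $h\mu\le\min(1,Mh)$. Lemma~\ref{lem:level} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
\emph{Step 1 (Properties of $w$).} On $[1,A\mu]$ we have $R^{-1}\lesssim w(R)\lesssim1$, and $w(R')\asymp w(R)$ if $R'\asymp R$. Consequently $r^{-2}\gtrsim R^2/w(R)\gtrsim w(R)^{-3}$, that is,
\begin{equation}\label{eq:wlow}
w(R)\gtrsim r^{2/3},\qquad1\le R\le A\mu .
\end{equation}
For $d=4$ put $R_*=\phi^{-2/(9-2\beta)}$. Then $R_*\ge\mu^{4/5}$, and
\begin{equation}\label{eq:d4}
Rw(R)\asymp1+(R/R_*)^{9-2\beta},\qquad r^{-2}\asymp N+(R_*\wedge\mu)^3\gtrsim N^{1/4}\mu^{9/5}\ge\mu^2M^{1/4}.
\end{equation}

\emph{Step 2 (Upper bound).} For $\theta\in\{1,9/8\}$ we prove
\begin{equation}\label{eq:theta}
\|G(g_{c,\gamma-\theta})\|_{G_c}^2\lesssim r^{-2-4(\theta-1)/3}.
\end{equation}
The case $\theta=9/8$ is needed only for Theorem~\ref{thm:lan}. Put $a=\gamma-\theta\ge-5/8$. By Lemma~\ref{lem:symbol}(iii), $F(g_{c,a})\lesssim F_c+H$ with $H=\one_\cC R^{\beta-4}\Phi_a(s)$. We bound $J_{mT,nT}(H)$ in two parts.

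First consider $R\ge A\mu T$, split dyadically as in the previous proof. By Lemma~\ref{lem:profile}(i), we may use $\Psi(s)=C(Q/\jb s)^b\one_{|s|\le cQ}$ in Lemma~\ref{lem:J}(ii), with $b=1/8$ for $d\ge5$ and $b=5/8$ for $d=4$. Then $\|\Psi\|_1\lesssim Q$, while $\|\Psi\|_2\lesssim Q^{1/2}$ for $d\ge5$ and $\|\Psi\|_2\lesssim Q^{5/8}$ for $d=4$. We sum over $Q$ by the triangle inequality, using $\beta<2$. This part contributes
\[
\lesssim T^2\big(N+\one_{d=4}\,\mu^2M^{1/4}\big)\lesssim T^2r^{-2}.
\]

Now let $1\le R\le A\mu T$. For the pair $(mT,nT)$, the quantities $\phi$ and $w$ become
\[
\phi_T=\phi T^{\beta-4},\qquad w_T(R)=\big(\ell(R)+\phi(R/T)^{4-\beta}\big)^{1/\gamma}\gtrsim w(R/T).
\]
We use Lemma~\ref{lem:profile}(ii) for $|s|>Rw_T$, and Lemma~\ref{lem:profile}(i),(iii) for $|s|\le Rw_T$. If $a\ge1$, the additional terms in Lemma~\ref{lem:profile}(i) are $\lesssim R^{-a/\gamma}\le w_T^a$. We obtain
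\begin{align*}
\int_{|s|\le cR/2}\Big(\frac{\Phi_a(s)}{\Phi_\gamma(s)+\phi_TR^{4-\beta}}\Big)^2\mathrm ds
&\lesssim\int_{|s|>Rw_T}\Big(\frac R{|s|}\Big)^{2\theta}\mathrm ds+w_T^{-2\gamma}\int_{|s|\le Rw_T}\Big[\Big(\frac{\jb s}R\Big)^{2a}+w_T^{2a}\Big]\mathrm ds\\
&\lesssim w_T^{2-2\theta}\,\frac R{w_T}\times\begin{cases}1,&d\ge5,\\(Rw_T)^{1/4},&d=4.\end{cases}
\end{align*}
By \eqref{eq:wlow}, $w_T^{2-2\theta}\lesssim r^{-4(\theta-1)/3}$. For $d\ge5$, the substitution $R=TR'$ gives $\int_1^{A\mu T}R/w_T\dd R\lesssim T^2r^{-2}$. For $d=4$ we have $Rw_T\asymp1+(R/R_T)^{9-2\beta}$, where $R_T=\phi_T^{-2/(9-2\beta)}\le T^{4/5}R_*$. Therefore
\[
\int_1^{A\mu T}R^2(Rw_T)^{-3/4}\dd R\lesssim(R_T\wedge\mu T)^3\lesssim T^2r^{-2}.
\]
By Lemma~\ref{lem:J}(i), we conclude that $J_{mT,nT}(H)\lesssim T^2r^{-2-4(\theta-1)/3}$. Proposition~\ref{prop:whittle}(i) now gives \eqref{eq:theta}.

We have $|\partial_cg_{c,\gamma}|\lesssim g_{c,\gamma-1}$, and $G_{c'}\le G_c$ for $c'\ge c$. Hence $\|\partial_{c'}G_{c'}\|_{G_c}\lesssim1/r$ for $c'\ge c$. Integration over $c'$ and Lemma~\ref{lem:level} show that $D(c,h)\lesssim h/r$.

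\emph{Step 3 (Lower bound).} If $\mu<\mu_0$, then $r^{-2}\asymp N$ and Lemma~\ref{lem:level} suffices. Otherwise fix a constant $\epsilon_1\le1/2$ with $8\epsilon_1w\le c_0$ on $[1,\mu]$. By \eqref{eq:wlow}, a small $\epsilon$ ensures that $h\le\epsilon_1w/4$ there. The mean value theorem shows that $g=g_{c,\gamma}-g_{c+h,\gamma}$ is of order $hw^{\gamma-1}$ when $\nu/R-c\in[\epsilon_1w/2,4\epsilon_1w]$. Since $Rw\gtrsim1$, Proposition~\ref{prop:whittle}(ii) applies to a small multiple of
\[
hR^{\beta-4}w^{\gamma-1}\,\one\{A\le R\le\mu/A,\ \epsilon_1Rw\le s\le2\epsilon_1Rw\}.
\]
On this set $f^\circ\lesssim f+\phi\asymp R^{\beta-4}w^\gamma$, by Lemmas~\ref{lem:period}(ii), \ref{lem:symbol}(iii) and~\ref{lem:profile}(iii). Thus
\[
D(c,h)^2\gtrsim h^2\Big(N+\int_A^{\mu/A}\frac R{w(R)}\dd R\Big)\asymp h^2r^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Let $d\ge4$. Proposition~\ref{prop:four} covers $h\le\epsilon r^{2/3}$, and this range contains $r$ if $N_0$ is large. For larger $h$, Lemma~\ref{lem:level} gives $D^2\gtrsim r^{-2/3}\gtrsim(h/r)^{1/3}$.

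Let $d=3$. Since $(\mu r)^{-1}\ge\log(1+\sqrt M)$, we have $r\le\epsilon/\mu$ if $N_0$ is large. Put $x=\sqrt M/\mu$. At $h=1/(\mu^2\log(1+x))$, the second term of $\cK$ equals
\[
\log\big(1+x^2/\log(1+x)\big)/\log(1+x)\asymp1.
\]
Hence $\cK(r)\asymp1$. As $\cK(h)/h$ is increasing, both claims follow for $h\le\epsilon/\mu$. For larger $h$, Lemma~\ref{lem:level} gives $D^2\gtrsim\cK(\epsilon/\mu)\gtrsim M/\mu+\mu\ge\sqrt M\gtrsim r^{-1/3}$, which suffices.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
The map $c\mapsto c^2$ is a smooth reparametrisation, so we may argue with $c$. Let $p_c$ be the density of $X$, and let $\hat c=\hat\vartheta^{1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\lambda_j$ be the eigenvalues of $\Sigma_c^{-1}\Sigma_{c+h}$ for $h>0$. They are bounded by Proposition~\ref{prop:cov}, and $D^2=D(c,h)^2=\sum(\lambda_j-1)^2$.

\emph{Step 1 (Lower bound).} Choose $c^2$ and $(c+h)^2$ in $U$, with $h$ a small multiple of $r$, so that $D\le1/2$ by Corollary~\ref{cor:growth}. The Kullback--Leibler divergence is $\frac12\sum(\lambda_j-1-\log\lambda_j)\le D^2/2$. By Pinsker's inequality the total variation distance is at most $1/4$. Under one of the two parameters, any estimator of $c$ therefore errs by at least $h/2$ with probability at least $3/8$. This proves (ii).

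\emph{Step 2 (Two Gaussian bounds).} Since the $\lambda_j$ are bounded,
\[
\int\sqrt{p_cp_{c+h}}=\prod_j\Big(1-\Big(\frac{1-\lambda_j}{1+\lambda_j}\Big)^2\Big)^{1/4}\le e^{-\kappa D^2}.
\]
We also have $\int|p_c^{1/4}-p_{c+h}^{1/4}|^4\lesssim D^4$. This is trivial for $D>1/2$. Otherwise, interpolate linearly between the two covariance matrices, obtaining densities $p_{(b)}$ for $b\in[0,1]$. Then $\partial_bp_{(b)}^{1/4}=\frac14p_{(b)}^{1/4}\,\partial_b\log p_{(b)}$. Under $p_{(b)}$ the score is a centred Gaussian quadratic form with variance $\lesssim D^2$, so its fourth moment is $\lesssim D^4$. Minkowski's inequality gives the bound.

\emph{Step 3 (Upper bound).} We follow the method of \cite[Chapter~I]{IH}. Put $Y(x)=(p_{c+xr}/p_c)^{1/4}(X)$. By Step~2 and Corollary~\ref{cor:growth},
\begin{equation}\label{eq:ih}
\E_c|Y(x)-Y(x')|^4\lesssim|x-x'|^2,\qquad\E_c[Y(x)^2]\le e^{-\kappa|x|^{1/3}}\quad(|x|\ge1).
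\end{equation}
Let $V$ be a unit interval of admissible values of $x$, at distance at least $j\ge1$ from zero. By Kolmogorov's criterion, the $1/8$-H\"older seminorm of $Y$ on $V$ has bounded fourth moment. Suppose that this seminorm is at most $L\ge1$ and that $\sup_VY\ge1$. Then $Y\ge1/2$ on a subinterval of length $(2L)^{-8}$. Markov's inequality for $\int_VY^2$ gives
\[
\PP_c\big(\sup\nolimits_VY\ge1\big)\lesssim L^{-4}+L^8e^{-\kappa j^{1/3}}.
\]
Choose $L^{12}=e^{\kappa j^{1/3}}$. Since $Y\ge1$ at $(\hat c-c)/r$, summing over a cover by such intervals proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
(i) For $m\asymp n$ we have $\phi\asymp n^{\beta-4}$. The cases $d=3$ and $d=4$ follow from \eqref{eq:rate3} and \eqref{eq:d4}. For $d\ge5$, let $R_*$ be the frequency at which the two terms in $w$ balance. Thus $R_*^{5-\beta}=n^{4-\beta}\log n$ for $d=5$, and $R_*^{5-\beta}=n^{4-\beta}$ for $d\ge6$. Then
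\[
\int_1^\mu\frac R{w(R)}\dd R\asymp\frac{R_*^2}{w(R_*)}+\int_{R_*}^nR\,(n/R)^{(4-\beta)/\gamma}\dd R.
\]
The exponent $(4-\beta)/\gamma$ exceeds $2$ exactly when $d+\beta<7$. In that case the expression is of order $R_*^2/w(R_*)$, which is $R_*^3/\log n$ for $d=5$ and $R_*^{8/3}$ for $d=6$. It is of order $n^2\log n$ if $d+\beta=7$, and of order $n^2$ if $d+\beta>7$.

(ii) If $d+2\beta\ge9$, then $(3-\beta)/\gamma\le1$ and $(4-\beta)/\gamma<2$. Dropping $\ell$ from $w$ bounds the integral in \eqref{eq:rate4} by a multiple of $\mu^2(m/\mu)^{(3-\beta)/\gamma}\le N$. Suppose that $d+2\beta<9$. For $d\le5$ use (i). For $d\ge6$ take $m\asymp n^{1+1/(3-\beta)}$. Then $w(n)\asymp n^{-1/\gamma}$, so $r^{-2}\gtrsim n^{2+1/\gamma}\gg N$.

(iii) With $x=\sqrt M/\mu$, the relation $r^{-1}\lesssim\sqrt N$ means $x/\log(1+x)\gtrsim\sqrt\mu$. This is equivalent to $x\gtrsim\sqrt\mu\log(2\mu)$.
\end{proof}

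\begin{proof}[Proof of Theorem~\ref{thm:lan}]
A dot denotes $\partial_c$. For $d=3$ the assumption gives $r^{-1}\asymp\mu\sqrt M$, $rM\to0$ and $Nr^2\to0$. Letting $h\to0$ in Propositions~\ref{prop:three} and~\ref{prop:four} shows that $I\asymp r^{-2}$ in all cases.

Fix $B>0$, allow constants to depend on it, and let $|c'-c|\le Br$. Finitely many applications of Corollary~\ref{cor:growth}, each with $D\le1/2$, give $G_{c'}\asymp G_c$. We claim that, uniformly in $c$ and $c'$,
\begin{equation}\label{eq:regular}
0\le-\dot G_c\le o(1/r)\,G_c,\qquad\|\dot G_{c'}-\dot G_c\|_{G_c}=o(1/r).
\end{equation}

\emph{Step 1 (Proof of \eqref{eq:regular} for $d\ge4$).} For every $\eta>0$ we have $g_{c,\gamma-1}\le\eta^{-1}g_{c,\gamma}+\eta^{1/8}g_{c,\gamma-9/8}$. The operator norm is at most the Hilbert--Schmidt norm. So \eqref{eq:theta} and the choice $\eta=r^{8/9}$ give $-\dot G_c\lesssim(r^{-8/9}+r^{1/9-13/12})G_c$. This is the first claim.

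For the second we use the inequality
\[
|x_+^a-y_+^a|\lesssim|x-y|^{1/8}\big(x_+^{a-1/8}+y_+^{a-1/8}\big).
\]
To check it, let $x\ge y$ and $x>0$. Use the mean value theorem if $y\ge x/2$, and $y_+\le x\le2|x-y|$ otherwise. Since $\dot g_{c,\gamma}=-2\gamma c(\xi/\nu)^2g_{c,\gamma-1}$, we obtain
\[
|\dot g_{c',\gamma}-\dot g_{c,\gamma}|\lesssim r^{1/8}(g_{c,\gamma-9/8}+g_{c',\gamma-9/8}).
\]
By \eqref{eq:theta}, $\|\dot G_{c'}-\dot G_c\|_{G_c}\lesssim r^{1/8-13/12}=o(1/r)$.

\emph{Step 2 (Proof of \eqref{eq:regular} for $d=3$).} Here
\[
-\dot G_c=c^{\beta-2}\int_\R|\xi|^{\beta-1}\Gamma(\xi,c|\xi|)\dd\xi.
\]
Choose $\Lambda\to\infty$ with $\Lambda rM\to0$. Divide \eqref{eq:tail3} by $h^2$ and let $h\to0$. This shows that the part of the integral with $|\xi|>\Lambda M$ has squared norm $\lesssim N+\Lambda^{2\beta-4}\mu^2M=o(r^{-2})$.

Let $L_c$ be the remaining part. By Lemma~\ref{lem:osc}(iii), $\Gamma(\xi,c|\xi|)$ is comparable to the average of $\Gamma(\xi,\nu)$ over $0<\nu-c|\xi|<\min(1,|\xi|)$. Hence $L_c\lesssim\Lambda M\,G_c$, and $\Lambda M=o(1/r)$. The same lemma gives $\pm(L_{c'}-L_c)\lesssim\Lambda rM\,L_c$. Since $\|L_c\|_{G_c}\le\|\dot G_c\|_{G_c}\lesssim1/r$, both claims follow.

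\emph{Step 3 (Conclusion).} Let $I$ now be the Fisher information for $c$, and put
\[
P=I^{-1/2}\Sigma_c^{-1/2}\dot\Sigma_c\Sigma_c^{-1/2},\qquad P_x=\Sigma_c^{-1/2}\big(\Sigma_{c+x/\sqrt I}-\Sigma_c\big)\Sigma_c^{-1/2}.
\]
Then $\|P\|_{\mathrm{HS}}^2=2$. Passing from $G_c$ to $\Sigma_c$ adds only terms of order one to the bounds in \eqref{eq:regular}. Thus $\|P\|_{\mathrm{op}}\to0$, and $\|P_x-xP\|_{\mathrm{HS}}\to0$ uniformly for bounded $x$. With the standard normal vector $Z=\Sigma_c^{-1/2}X$, the log-likelihood ratio is
\[
\tfrac12Z^\top P_x(\mathrm{Id}+P_x)^{-1}Z-\tfrac12\log\det(\mathrm{Id}+P_x).
\]
Its mean tends to $-x^2/2$. Its centred part is $x\zeta_N+o_\PP(1)$, where $\zeta_N=\frac12(Z^\top PZ-\tr P)$. Lyapunov's theorem gives $\zeta_N\xrightarrow{d}N(0,1)$.

By \eqref{eq:ih}, the likelihood ratio process is tight on compact intervals. It therefore converges to $\exp(x\zeta-x^2/2)$ with $\zeta\sim N(0,1)$, whose unique maximiser is $\zeta$. By Theorem~\ref{thm:minimax}(i), all moments of $\sqrt I(\hat c-c)$ are bounded. The argmax theorem gives the asserted convergence. Finally, \eqref{eq:regular} implies $I(c')/I(c)\to1$ for $|c'-c|\le Br$. Since the convergence holds along arbitrary sequences of parameters, \eqref{eq:lam} follows.
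\end{proof}

\subsection{Auxiliary results}\label{sec:aux}
\begin{lemma}\label{lem:norm}
Let $S,S'$ be positive definite and let $P,B$ be Hermitian.
\begin{enumerate}
\item If $S\le CS'$, then $\|P\|_{S'}\le C\|P\|_S$.
\item If $\pm P\le B$, then $\|P\|_S\le\|B\|_S$.
\item If $E$ is injective, then $\|E^*PE\|_{E^*SE}\le\|P\|_S$. Squared norms add over direct sums.
\item $|\tr(BP)|^2\le\|P\|_S^2\tr(BSBS)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $\|S'^{-1/2}S^{1/2}\|_{\mathrm{op}}^2\le C$. In the other parts we may assume $S=\mathrm{Id}$. For (ii), compare diagonal entries in an eigenbasis of $P$. Part (iii) says that a compression does not increase the Hilbert--Schmidt norm. Part (iv) is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:osc}
Fix a smooth $\chi\ge0$ supported in $(1/2,2)$ with $\sum_{T\in2^\Z}\chi_T=1$ on $(0,\infty)$, where $\chi_T=\chi(\cdot/T)$. The following holds uniformly in $\nu>0$.
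\begin{enumerate}
\item If $\sigma$ is supported in $[1/2,2]$, then $q_\nu[\sigma]\asymp\int_\R|\widehat{e^t\sigma}(\tau)|^2\jb{\tau-\nu}^{-2}\jb{\tau+\nu}^{-2}\dd\tau$.
\item $q_\nu[\sigma]\asymp\sum_Tq_\nu[\chi_T\sigma]$.
\item If $\sigma$ is supported in $(0,1]$ and $|\nu-\nu'|\le1$, then $|q_{\nu'}[\sigma]-q_\nu[\sigma]|\lesssim|\nu-\nu'|\,q_\nu[\sigma]$. In particular $q_{\nu'}[\sigma]\asymp q_\nu[\sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every solution of $\psi''+\nu^2\psi=0$ on $\R$ satisfies
\begin{equation}\label{eq:free}
|\psi(t)|^2\lesssim\jb t^2\int_0^{1/2}|\psi|^2 .
\end{equation}
Indeed, the Gram matrix of $\cos(\nu t)$ and $\sin(\nu t)/(\nu\wedge1)$ on $[0,1/2]$ is continuous in $\nu$ and has non-singular limits at $0$ and $\infty$. Now let $\psi=\mathcal G_\nu\sigma$.

(i) The function $\psi$ vanishes for $t>2$ and solves the homogeneous equation for $t<1/2$. By \eqref{eq:free}, $q_\nu[\sigma]\asymp\int_\R|e^t\psi|^2$. Apply Plancherel's theorem to $((\partial_t-1)^2+\nu^2)(e^t\psi)=e^t\sigma$.

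(ii) Let $\psi_T=\mathcal G_\nu(\chi_T\sigma)$, and take norms in $L^2(0,\infty)$. The function $\psi_T$ vanishes for $t>2T$. By rescaling \eqref{eq:free}, $|\psi_T|^2\lesssim\|\psi_T\|^2/T$ on $[0,T/2]$. Hence $|(\psi_T,\psi_{T'})|\lesssim(T'/T)^{1/2}\|\psi_T\|\|\psi_{T'}\|$ for $T'\le T$, and so $\|\psi\|^2\lesssim\sum\|\psi_T\|^2$. Conversely, the product rule gives
\[
\psi_T=\chi_T\psi-\mathcal G_\nu\big(2(\chi_T'\psi)'-\chi_T''\psi\big).
\]
Integrate by parts in the term containing $(\chi_T'\psi)'$, and use $|\sin(\nu t)/\nu|\le|t|$ in the other. On $[0,2T]$ this gives $|\psi_T-\chi_T\psi|\lesssim T^{-1}\int_{T/2}^{2T}|\psi|$. Thus $\|\psi_T\|^2\lesssim\int_{T/2}^{2T}|\psi|^2$, which we sum over $T$.

(iii) We have $\psi-\mathcal G_{\nu'}\sigma=(\nu'^2-\nu^2)\mathcal G_{\nu'}\psi$, and $\mathcal G_{\nu'}$ has norm at most $\min(1,1/\nu')$ on $L^2(0,1)$. Therefore $\|\psi-\mathcal G_{\nu'}\sigma\|\le3|\nu-\nu'|\|\psi\|$. The last assertion follows by symmetry.
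\end{proof}

\begin{lemma}\label{lem:symbol}
Let $a>-1$ be fixed.
\begin{enumerate}
\item We have $f\le F_c$, $f(z)\lesssim\jb{z-z'}^Cf(z')$ and $\int_{|z'-z|\le1}F_c(z')\dd z'\lesssim f(z)$.
\item We have $\jb z^{\beta-5}\lesssim f(z)\lesssim\jb z^{\beta-4}$. Moreover $f(z)\asymp\jb z^{\beta-5}$ if $|\tau|\le cR/2$, and $f(z)\asymp\jb z^{\beta-4}$ if $|\tau|\ge3cR/2$.
\item On $\cC$, $F(g_{c,a})\asymp R^{\beta-4}\Phi_a(s)$. Off $\cC$, $F(g_{c,a})\lesssim F_c$.
\item Let $d=3$, $h\le c/4$ and $g=g_{c,0}-g_{c+h,0}$. On $\cC$, $F(g)\asymp R^{\beta-4}\int_0^{hR}\jb{s-y}^{-2}\dd y$. Off $\cC$, $F(g)\lesssim hF_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $R\ge1$, the substitution $\nu=cR+y$ gives
\begin{equation}\label{eq:symbol}
F(g_{c,a})(z)\asymp\int_0^\infty\frac{y^a(R+y)^{\beta-2-a}}{\jb{s-y}^2(|\tau|+R+y)^2}\dd y.
\end{equation}
When $z$ is replaced by $z'$, each factor changes by at most a power of $\jb{z-z'}$. This gives the second claim in (i). The first holds because $F_c$ decreases in $|\xi|$.

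In (ii) we may now assume $R\ge1$. In the integral defining $f$, the range $\nu\ge|\tau|/2$ contributes $\lesssim\jb z^{\beta-4}$, because there $\nu\gtrsim\jb z$. The range $c\le\nu\le|\tau|/2$ contributes $\lesssim\jb z^{-4}\int_c^{|\tau|}\nu^{\beta-2}\dd\nu\lesssim\jb z^{\beta-4}$. The range $\nu\ge C\jb z$ gives the general lower bound. If $|\tau|\le cR/2$, the denominator is of order $\nu^4$ throughout. If $|\tau|\ge3cR/2$, integrate over $[|\tau|,|\tau|+1]$. This proves (ii).

The same splitting gives
\[
\int_{-1}^1F_c(\xi,\tau)\dd\xi\lesssim\int_0^\infty\frac{\nu^{\beta-2}(\nu\wedge1)}{\jb{\tau-\nu}^2\jb{\tau+\nu}^2}\dd\nu\lesssim\jb\tau^{\beta-4}\asymp f(0,\tau).
\]
Since $F_c=f$ for $R\ge1$, this completes (i).

On $\cC$, the range $y\le cR$ in \eqref{eq:symbol} is of order $R^{\beta-4}\Phi_a(s)$. The rest is of order $R^{\beta-5}$, and $\Phi_a\gtrsim1/R$. Off $\cC$, the denominator in the definition of $F$ varies by a bounded factor for $\nu\in[cR,5cR/4]$. The integrals of $g_{c,a}$ and $g_{c,\gamma}$ over this interval are both of order $R$, and beyond it both weights are of order one. This proves (iii). The same argument proves (iv), since that weight is supported in this interval and has integral $hR$.
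\end{proof}

\begin{lemma}\label{lem:profile}
Let $a>-1$ be fixed. The following holds on $\cC$.
\begin{enumerate}
\item $\Phi_a(s)\lesssim(\jb s/R)^a+\one_{a=1}R^{-1}\log(2R)+\one_{a>1}R^{-1}$.
\item $\Phi_a(s)\lesssim(R/\jb s)^{\gamma-a}\Phi_\gamma(s)$ for $a\le\gamma$, and $\Phi_0(s)\gtrsim\jb s^{-1}$.
\item Let $d\ge4$, $b\ge0$ and $w=(\ell(R)+b)^{1/\gamma}$. Then $Rw\gtrsim1$, and $\Phi_\gamma(s)+b\asymp w^\gamma$ for $|s|\le Rw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\kappa\le1/4$ with $\kappa\jb s\le cR$ on $\cC$. For $y\le\kappa\jb s$ we have $\jb{s-y}\asymp\jb s$. This range therefore contributes a quantity of order $(\jb s/R)^a\jb s^{-1}$ to $\Phi_a$. For larger $y$ we have $(y/R)^a\lesssim(R/\jb s)^{\gamma-a}(y/R)^\gamma$ if $a\le\gamma$. This proves (ii). The range $\kappa\jb s\le y\le2\jb s$ contributes $\lesssim(\jb s/R)^a$, and beyond it the integrand is of order $(y/R)^ay^{-2}$. This proves (i).

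In (iii), $\ell(R)\gtrsim R^{-\gamma}$ gives $Rw\gtrsim1$, and the upper bound then follows from (i). The lower bound is trivial if $b\ge\ell(R)$. Otherwise $w^\gamma\asymp\ell(R)$, and we use
\[
\Phi_\gamma(s)\gtrsim\int_0^{cR}(y/R)^\gamma(\jb s+y)^{-2}\dd y.
\]
Here $\jb s\lesssim1$ for $d=4$, $\jb s\lesssim\log(2R)$ for $d=5$, and $\jb s\lesssim R$ for $d\ge6$. In each case the integral is $\gtrsim\ell(R)$.
\end{proof}

In the last two lemmas $m>1/2$ and $n>0$ are real, and $\mu$, $M$ and $\phi$ are defined from them.

\begin{lemma}\label{lem:period}
The following holds for a sufficiently large constant $A\ge4$.
\begin{enumerate}
\item Everywhere $f^\circ\gtrsim M^{\beta-3}/\mu$. On $\cC$, $f^\circ\gtrsim\phi$ if $R\le A\mu$, and $f^\circ\gtrsim(R\wedge M)^{\beta-3}/\mu$ if $R\ge A\mu$.
\item Let $\mu\ge1$. If $|z_M|\le\pi M$, then $f^\circ(z)\lesssim\jb{z_M}^{\beta-4}+\jb{z_M}^{\beta-3}/\mu$. On $\cC\cap\{R\le\mu/A\}$ we have $f^\circ\lesssim f+\phi$.
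\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:symbol}(ii) throughout. We take $A\ge c_1$, so that $|z_M|\le\pi M$ on $\cC\cap\{R\le M/A\}$.

(i) Let $m\le n$. Summing over the translates of $\tau$ that exceed $C(R+m)$ gives $f^\circ(z)\gtrsim(R+m)^{\beta-3}/m$. We may also first reduce $\xi$ to $[-\pi n,\pi n]$, and all three claims follow.

Let $n\le m$. If $|\tau|\ge3\pi c_1n$ and $|\tau|\gtrsim1$, then $\gtrsim|\tau|/n$ translates $\xi'$ of $\xi$ satisfy $3c|\xi'|/2\le|\tau|$. Hence $f^\circ(z)\gtrsim|\tau|^{\beta-3}/n$. This applies to a suitable translate of $\tau$ of order $m$. For large $A$ it also applies to $\tau$ itself when $z\in\cC$ and $R\ge An$.

(ii) Consider a row of points with spacing $b$ at distance $x$ from the origin. The sum of $\jb z^{\beta-4}$ along it is $\lesssim\jb x^{\beta-4}+\jb x^{\beta-3}/b$. Sum over the rows with spacing $2\pi\mu$, which are $2\pi M$ apart. Since $\beta<2$, this gives the first claim.

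For the second claim, the translates with $\tau'\ne\tau$ contribute $\lesssim m^{\beta-4}+m^{\beta-3}/n\asymp\phi$ in the same way. Those with $\tau'=\tau$ and $\xi'\ne\xi$ satisfy $|\tau|\le c|\xi'|/2$. They contribute $\lesssim n^{\beta-5}\lesssim f(z)$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $H\ge0$ be supported in $\cC$.
\begin{enumerate}
\item If $H$ vanishes for $R>A\mu$, then $J_{m,n}(H)\lesssim\int_{\R^2}H^2/(f+\phi)^2$.
\item Let $Q\ge A\mu\vee1$, and let $H\le Q^{\beta-4}\Psi(s)\one\{Q\le R<2Q\}$ with $\Psi\ge0$ unimodal. Then
\[
J_{m,n}(H)^{1/2}\lesssim(1+Q/M)^{\beta-5/2}\,Q^{-1/2}\big(\mu\|\Psi\|_2+\sqrt\mu\,\|\Psi\|_1\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The support has diameter $\lesssim\mu$, so it contains boundedly many points of each coset of the period lattice. Thus $(H^\circ)^2\lesssim(H^2)^\circ$. On the support, $f^\circ\gtrsim f+\phi$ by Lemma~\ref{lem:period}(i).

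(ii) Let $H_j$ be the restriction of $H$ to $s\in V_j=[j\mu,(j+1)\mu)$. Within one coset and on the support of $H_j$, the coordinate $z_M$ takes $\lesssim1+Q/M$ values. For each of them the other coordinate takes boundedly many values. By the Cauchy--Schwarz inequality,
\[
\|H_j^\circ\|_{L^2(\mathbb T)}\lesssim(1+Q/M)^{1/2}Q^{\beta-7/2}\|\Psi\|_{L^2(V_j)}.
\]
Except on a bounded number of intervals near the mode, $\sup_{V_j}\Psi$ is at most the average of $\Psi$ over the neighbouring interval closer to the mode. Hence $\sum_j\|\Psi\|_{L^2(V_j)}\lesssim\|\Psi\|_2+\mu^{-1/2}\|\Psi\|_1$. Sum over $j$ and divide by the lower bound $(Q\wedge M)^{\beta-3}/\mu$ of Lemma~\ref{lem:period}(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aki} K. Aki. Space and time spectra of stationary stochastic waves, with special reference to microtremors. \emph{Bull. Earthq. Res. Inst.} 35 (1957).
\bibitem{ATW} R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. arXiv:2211.02496.
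\bibitem{AGT} O. Assaad, J. Gamain and C. A. Tudor. Quadratic variation and drift parameter estimation for the stochastic wave equation with space-time white noise. \emph{Stoch. Dyn.} 22 (2022).
\bibitem{DK} R. Dahlhaus and H. K\"unsch. Edge effects and efficient parameter estimation for stationary random fields. \emph{Biometrika} 74 (1987).
\bibitem{Da} R. C. Dalang. Extending the martingale measure stochastic integral with applications to spatially homogeneous s.p.d.e.'s. \emph{Electron. J. Probab.} 4 (1999).
\bibitem{FG} Z. Fei and J. Garnier. Passive imaging with ambient noise under wave speed mismatch: mathematical analysis and wave speed estimation. arXiv:2602.15623.
\bibitem{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15 (2021).
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
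\bibitem{LW} Y. Li and R. Wang. Bi-parameter local linearization and parameter estimation for the damped stochastic Klein--Gordon equation with spatially colored noise. arXiv:2611.13432.
\bibitem{LL} W. Liu and S. V. Lototsky. Parameter estimation in hyperbolic multichannel models. \emph{Asymptot. Anal.} 68 (2010).
\bibitem{Ma} B. Markussen. Likelihood inference for a discretely observed stochastic partial differential equation. \emph{Bernoulli} 9 (2003).
\bibitem{Ne} P. Nevai. G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study. \emph{J. Approx. Theory} 48 (1986).
\bibitem{PR} G. Pasemann and M. Rei\ss. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.
\bibitem{Ta} M. Taniguchi. Non-regular estimation theory for piecewise continuous spectral densities. \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{TTZ} A. Tiepner, M. Trabs and E. Ziebell. Statistical inference for the stochastic wave equation based on discrete observations. arXiv:2602.04708.
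\bibitem{TZ} A. Tiepner and E. Ziebell. Parameter estimation in hyperbolic linear SPDEs from multiple measurements. arXiv:2407.13461.
\bibitem{Wh} P. Whittle. On stationary processes in the plane. \emph{Biometrika} 41 (1954).
\bibitem{Z} E. Ziebell. Non-parametric estimation for the stochastic wave equation. Preprint, 2024.
\end{thebibliography}
\end{document}
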